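# Exact Repair without Linearity: Three Segments of the Storage–Bandwidth Tradeoff for Every (n, k, d), and the Whole Tradeoff for k = 5

Claude

*Autonomous unpublished manuscript*

***Abstract*—A regenerating code stores a file on $n$ nodes so that any $k$ nodes recover it and any $d$ nodes can repair a failed one. Dimakis, Godfrey, Wu, Wainwright and Ramchandran found the optimal tradeoff between storage and repair bandwidth when a repaired node may differ from the lost one. For exact repair, the tradeoff is conjectured to consist of the $k-1$ segments that join the operating points of cascade codes. This is known for linear codes, and for arbitrary codes when $d=k$ or $k\le4$.**

**We prove that segments $1$, $2$ and $k-2$, counted from the minimum-bandwidth end, are optimal among all codes, linear or not, for every $n>d\ge k\ge3$. Segment $k-1$ lies on the cut-set bound, so this determines the entire exact-repair tradeoff for $k=5$ and every $n>d\ge5$. For $d>k\ge6$ we do not settle segments $3,\dots,k-3$. There we give a closed-form outer bound, valid for all parameters. For $(n,k,d)=(15,10,14)$, our bounds show that no exact-repair code stores more than $1.0064$ times as much as space sharing among cascade codes.**

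## I. Introduction

A storage system built from unreliable nodes must keep replacing the redundancy that it loses. Suppose that each of $n$ nodes stores $\alpha$ bits, that any $k$ nodes determine a file of size $\mathcal M$, and that a newcomer downloads $\beta$ bits from each of $d$ surviving nodes. The main theorem of Dimakis et al. [1] says that this is possible precisely when

$$\mathcal M\le\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}.\tag{1}$$

The codes that attain this cut-set bound use *functional* repair, in which the newcomer may store something different from what was lost. Under *exact* repair the lost content itself is rebuilt, so the code never changes. Bound (1) then remains valid, but it is not tight in general [3], [4].

As an example, take $(n,k,d)=(10,5,9)$, one of the two systems plotted in [1], with $\alpha=7$ Mb and $\beta=1$ Mb. Functional repair supports a file of $32$ Mb. Space sharing among the cascade codes of Elyasi and Mohajer [7] supports $395/13\approx30.38$ Mb with exact repair, and no linear code does better [15]. Since (1) applies to arbitrary codes, its exact-repair counterpart should do so too. Could a nonlinear code store $31$ Mb?

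We show that it cannot: $395/13$ Mb is the limit for all exact-repair codes. More generally, we determine the exact-repair tradeoff for $k=5$ and every $d\ge5$. For every $n>d\ge k\ge3$, we determine it from the minimum-bandwidth point to the third cascade point, and from the $(k-2)$-th cascade point to the minimum-storage point. Between these two ranges we prove an outer bound that does not in general meet the cascade curve. Thus we do not prove the full conjecture of [7].

Section II reviews earlier work. Section III gives the model and the results, and Section IV evaluates them on the two examples of [1]. The proofs are in the Appendix.

## II. Background and Related Work

### A. Exact-repair constructions

Product-matrix codes [2] attain the minimum-bandwidth point of (1) with exact repair, and attain the minimum-storage point when $d\ge2k-2$. Interior points were obtained from layered codes [5] and determinant codes [6]. Cascade codes [7] provide $k$ operating points for every $(n,k,d)$, and Moulin codes [8] have the same parameters. Elyasi and Mohajer [7] conjectured that space sharing among these points is optimal.

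We construct no new codes. All our results are converses.

### B. Outer bounds

Shah et al. [3] showed that most interior points of (1) cannot be met exactly. Tian [4] determined the $(4,3,3)$ region, which is strictly smaller than the region (1). General outer bounds followed in [9]–[12], and the bound of Sasidharan et al. [12] is tight for $k=3$.

Three recent papers are closest to ours. Tian [13] proved the conjecture for $d=k$, by combining Duursma's ordered repair inequality [10] with conditionally independent copies. Mohajer [14] proved it for $k=4$. Tian [15] proved it for linear codes with arbitrary $(n,k,d)$. His proof attaches Vandermonde vectors to a helper's repair subspaces, and bounds the resulting ranks by an ordered repair inequality and a deletion inequality.

For arbitrary codes with $d>k\ge5$, these three papers establish no segment beyond the one already given by (1).

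### C. Common information

We measure the overlap among a helper's repair messages by a support function of their Gray–Wyner region [16]. Such functionals and their additivity properties are well studied; see, e.g., [17].

Several of our ingredients come from the work above. Lemma 1 is Duursma's inequality, in the conditional form used in [13]. The product sampling of auxiliary variables, and the use of an induction hypothesis on posterior distributions, are from [13]. At $t=k$, our inequality (10) is an entropic analogue of the rank inequality [15, Eq. (33)].

What is new is that the Gray–Wyner functional can take the place of the Vandermonde ranks. We have no counterpart of the deletion inequality. We avoid it by repairing only some of the $k$ nodes and by an induction on $k$.

## III. Analysis

### A. Exact-Repair Codes and the Cascade Points

The file is a finite random variable $X$, not necessarily uniform, with $H(X)=\mathcal M$. Node $i$ stores a function $W_i$ of $X$ with $H(W_i)\le\alpha$, and any $k$ nodes determine $X$. For every node $j$ and every set of $d$ other nodes, each helper $i$ in the set sends a function $S_{ij}$ of $W_i$ with $H(S_{ij})\le\beta$. These $d$ messages determine $W_j$. All functions are arbitrary, and the messages may depend on the helper set.

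The *exact-repair capacity* $\mathsf C(\alpha,\beta)$ is the supremum of $\mathcal M/N$ over all $N>0$ and all codes with budgets $(N\alpha,N\beta)$. We write

$$r=d-k+1,\qquad \varphi(K,m)=\sum_{i=0}^{m}\binom Ki(r-1)^{m-i},$$

where $0^0=1$ and $\varphi(K,m)=0$ for $m<0$. For $1\le m\le k$, *mode* $m$ is the triple

$$A_m=\varphi(k,m),\qquad B_m=\varphi(k-1,m-1),\qquad F_m=kA_m-\binom k{m+1}.$$

We use two known facts, valid for all $n>d\ge k\ge2$.

- **(F1)** [7, Theorem 1] For each $m$ there is an exact-repair code with $(\alpha,\beta,\mathcal M)=(A_m,B_m,F_m)$, measured in field symbols.
- **(F2)** [15, Section 2.4] The ratios $B_m/A_m$, $F_m/A_m$ and $B_m/F_m$ are strictly increasing in $m\in\{1,\dots,k\}$.

By (F2), for $1\le m\le k-1$ there are unique numbers $a_m,b_m$, both positive, such that

$$F_\mu=a_mA_\mu+b_mB_\mu\qquad(\mu=m,\ m+1).$$

*Segment* $m$ is the range $B_m/A_m\le\beta/\alpha\le B_{m+1}/A_{m+1}$. On this range, (F1) and space sharing give $\mathsf C(\alpha,\beta)\ge a_m\alpha+b_m\beta$.

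### B. Storage-Bandwidth Tradeoff

*Theorem 1:* Let $n>d\ge k\ge3$ and $m\in\{1,2,k-2\}$. Every $(n,k,d)$ exact-repair code, linear or not, satisfies

$$\mathcal M\le a_m\alpha+b_m\beta.\tag{2}$$

Hence $\mathsf C(\alpha,\beta)=a_m\alpha+b_m\beta$ on segment $m$.

Cascade codes meet (1) when $\beta/\alpha\le B_1/A_1$ and when $\beta/\alpha\ge B_{k-1}/A_{k-1}$. Theorem 1 therefore shows that space sharing among them is optimal whenever

$$\beta/\alpha\le B_3/A_3\qquad\text{or}\qquad\beta/\alpha\ge B_{k-2}/A_{k-2}.\tag{3}$$

The next bound also covers the range in between.

*Theorem 2:* Let $n>d\ge k\ge2$, and let $\nu$ be binomial with $k$ trials and success probability $1/r$. For an integer $L\ge1$, put

$$w_L=\sum_{u=0}^{L-1}(L-u)\Pr\{\nu\ge u\}.$$

Every $(n,k,d)$ exact-repair code, linear or not, satisfies

$$w_L\,\mathcal M\le(w_L-L)(d+1)\,\alpha+\Big(kd-\binom k2\Big)\beta.\tag{4}$$

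Both theorems are proved in the Appendix. The proofs rest on a quantity $\tau_l(s)$ that measures the information a helper sends to more than $l$ out of $s$ destinations. If this information is revealed at every node, exact repair forces each of the first $k$ nodes to have information that it sends to more than $l-1$ destinations. Iterating down to $l=0$ bounds $\beta$ from below. This gives Theorem 2 and segment $k-2$.

Segment 1 needs a sharper form of one step of the iteration. For segment 2, the sharper step gives a lower bound on the overlap among repair messages, and induction on $k$ gives a matching upper bound.

### C. Special Cases: $k=5$ and $d=k$

When $k=5$, the two ranges in (3) cover every value of $\beta/\alpha$. It is convenient to write

$$E=\alpha-r\beta,\qquad D=k\alpha-\mathcal M.\tag{5}$$

*Corollary 1:* Let $k=5$ and $n>d\ge5$. Then $\mathcal M\le\mathsf C(\alpha,\beta)$ if and only if

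$$\begin{aligned}
\mathcal M&\le(5d-10)\beta,\\
10\beta&\ge5(r+2)E-(2r+3)D,\\
10\beta&\ge5(2r^2+3r+3)E-2(3r^2+4r+3)D,\\
\beta&\ge(5r^3+4r^2+3r+2)E-(4r^3+3r^2+2r+1)D,\\
D&\ge\max\{E,0\}.
\end{aligned}$$

The first and last conditions come from (1). The other three are (2) for $m=1,2,3$. Indeed, modes $1,\dots,4$ have $(E,D)=(4,10),(6,10),(4,5),(1,1)$ and $\beta=1,\ r+3,\ r^2+2r+3,\ r^3+r^2+r+1$, respectively.

When $d=k$ we have $\nu=k$, so $w_L=\binom{L+1}2$ for $L\le k$. Theorem 2 then reduces to the tight bound of [13]. When $k=4$, Theorem 1 recovers the result of [14].

## IV. Evaluation

### A. The $(10,5,9)$ system

Corollary 1 gives

$$\mathsf C(\alpha,\beta)=\min\Big\{35\beta,\ \frac{30\alpha+185\beta}{13},\ \frac{320\alpha+855\beta}{98},\ \frac{2188\alpha+3711\beta}{586},\ 4\alpha+5\beta,\ 5\alpha\Big\}.$$

The table compares the two capacities at the corners of (1), with $\beta=1$.

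| $\alpha$ | 9 | 8 | 7 | 6 | 5 |
|---|---|---|---|---|---|
| Functional repair | 35 | 34 | 32 | 29 | 25 |
| Exact repair | 35 | 32.69 | 30.38 | 28.08 | 25 |

### B. The $(15,10,14)$ system

Here the tradeoff runs from $\beta/\alpha=1/14$ to $\beta/\alpha=1/5$. Theorem 1 determines it up to $\beta/\alpha=88/524\approx0.168$, and again from mode 8 onward. In between we use Theorem 2, with $w_4\approx8.24846$ and $w_5\approx11.20835$.

| Mode | $(\alpha,\beta)$ | Cascade | (4), $L=4$ | (4), $L=5$ | Cut-set (1) |
|---|---|---|---|---|---|
| 3 | (524, 88) | 5030 | 5061.9 | – | 5156 |
| 4 | (2306, 436) | 22808 | 22837.5 | 22855.0 | 22934 |
| 5 | (9476, 1870) | 94550 | – | 94581.7 | 94634 |

On a segment, the ratio of two positive linear functions is largest at an endpoint. So the capacity exceeds the cascade value by less than $0.64\%$ on segment 3, and by less than $0.21\%$ on segment 4. From mode 5 onward, the bound $\mathcal M\le10\alpha$ is within $0.23\%$, by (F2).

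## V. Conclusions

For every $n>d\ge k\ge3$, we have replaced the cut-set bound by the true exact-repair limit on the ranges (3), with no assumption of linearity. For $k=5$ these ranges form the whole tradeoff.

Our argument does not decide whether nonlinear codes can improve on segments $3,\dots,k-3$ when $d>k$. The smallest such case is segment 3 for $(n,k,d)=(8,6,7)$. Theorem 2 limits the size of any such improvement.

## VI. Appendix

Here we prove Theorems 1 and 2. We write $[t]=\{1,\dots,t\}$.

### A. Reductions and notation

Any $d+1$ nodes of a code form a code with the same $k$ and $d$. We therefore take $n=d+1=k+r$, so that each node has only one helper set.

Next we symmetrize, as in [4]. Take an independent copy of the code for each permutation $g$ of $[n]$, and let node $i$ play the role of node $g(i)$ in that copy. In the product code, permuting the nodes preserves the joint law of all $W_i$ and $S_{ij}$, up to relabeling their alphabets. Its file size is $n!\,\mathcal M$. Its node and message entropies are $n!$ times the corresponding averages in the original code.

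The bounds (2) and (4) are homogeneous, with nonnegative coefficients on $\alpha$ and $\beta$. It is thus enough to prove them for symmetric codes with

$$\alpha=H(W_i),\qquad\beta=H(S_{ij}),$$

which we assume from now on. Once a bound is proved in this form, it holds for every code on $d+1$ nodes with $\alpha,\beta$ replaced by the *average* node and message entropies.

Pascal's rule and the definition of $\varphi$ give

$$\varphi(K+1,m)=\varphi(K,m)+\varphi(K,m-1)=\binom Km+r\,\varphi(K,m-1).\tag{6}$$

So at mode $\mu$ the quantities (5) equal

$$E_\mu=\binom{k-1}\mu,\qquad D_\mu=\binom k{\mu+1}.$$

Since $a_m,b_m$ are unique, any homogeneous linear upper bound on $\mathcal M$ that is an equality at modes $m$ and $m+1$ is the bound (2).

Let $i$ be a node, let $J\subseteq[n]\setminus\{i\}$ have size $s$, and let $l\ge0$ be an integer. Define

$$\tau_l(s)=\sup_U\Big[\sum_{j\in J}I(S_{ij};U)-l\,I(W_i;U)\Big],\qquad P_l(t)=\sum_{s=0}^{t-1}\tau_l(s).$$

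The supremum is over all finite random variables $U$ jointly distributed with $W_i$. By symmetry it depends on $(i,J)$ only through $s$. Because each $S_{ij}$ is a function of $W_i$,

$$0\le\tau_l(s)\le s\beta,\qquad\tau_0(s)=s\beta,\qquad\tau_l(s)=0\ \text{ for }s\le l.\tag{7}$$

Write $S_{iJ}=(S_{ij})_{j\in J}$ and $\alpha_s=H(W_i\mid S_{iJ})=\alpha-H(S_{iJ})$. We have $I(W_i;U)\ge I(S_{iJ};U)$ and $\sum_jH(S_{ij}\mid U)\ge H(S_{iJ}\mid U)$. Hence

$$\tau_1(s)\le s\beta-H(S_{iJ})=s\beta-\alpha+\alpha_s.\tag{8}$$

Finally, put $e_0=0$, and for $1\le s\le k-1$ put

$$e_s=I(W_{s+1};W_1,\dots,W_s),\qquad\pi_s=I(S_{s+1,j};W_1,\dots,W_s)\quad(j\in[s]).$$

By symmetry $\pi_s$ does not depend on $j$. The chain rule gives $\sum_{s=0}^{k-1}e_s=D$.

### B. The basic inequalities

*Lemma 1 ([10], [13]):* Let $U$ be a finite random variable jointly distributed with $X$, and let $V_i=(W_1,\dots,W_{i-1},U)$. For $j\in[k]$,

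$$H(W_j\mid V_j)+\sum_{i=j+1}^kH(S_{ij}\mid V_i)\le\sum_{i=j+1}^nH(S_{ij}\mid U).\tag{9}$$

*Proof:* Let $Y=(S_{ij})_{i>j}$. The pair $(V_j,Y)$ determines every message to node $j$, and therefore determines $W_j$. So

$$H(Y\mid V_j)=H(W_j\mid V_j)+H(Y\mid V_{j+1}).$$

The left side is at most the right side of (9). Expand $H(Y\mid V_{j+1})$ by the chain rule in increasing order of $i$. The variables on which $S_{ij}$ is conditioned are functions of $V_i$, so its term is at least $H(S_{ij}\mid V_i)$. Now drop the terms with $i>k$. ∎

*Lemma 2:* Let $l\ge1$. For $0\le t\le k$,

$$P_{l-1}(t)\ge tE-lD+P_l(t)+r\,\tau_l(t).\tag{10}$$

For $1\le t\le k-1$,

$$P_{l-1}(t)\ge tE-lD+P_l(t)+(n-t)\tau_l(t)-\sum_{s=t}^{k-1}\tau_l(s)+\sum_{s=t}^{k-1}(s-t)\pi_s.\tag{11}$$

*Proof:* Fix $\eta>0$. For $i\in[n]$ let $J_i=[\min\{t,i-1\}]$, and choose a channel from $W_i$ to a finite variable $U_i$ with

$$\sum_{j\in J_i}I(S_{ij};U_i)-l\,I(W_i;U_i)\ge\tau_l(|J_i|)-\eta.\tag{12}$$

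Apply these $n$ channels independently given $X$, and set $U=(U_1,\dots,U_n)$. Then $H(U\mid X)=\sum_iH(U_i\mid W_i)$, and so $I(X;U)\le\sum_iI(W_i;U_i)$.

Let $V_i$ be as in Lemma 1, and put $h_i=I(W_i;V_i)$. The first $k$ nodes determine $X$, so the chain rule gives

$$\sum_{i=1}^kh_i=k\alpha-H(X\mid U)=D+I(X;U)\le D+\sum_{i=1}^nI(W_i;U_i).\tag{13}$$

Sum (9) over $j\in[t]$, using $H(S_{ij}\mid U)\le\beta-I(S_{ij};U_i)$. The right side contains $rt$ more messages than the left, so we obtain

$$tE+\sum_{i=1}^n\sum_{j\in J_i}I(S_{ij};U_i)\le\sum_{i=1}^th_i+\sum_{i=1}^k\sum_{j\in J_i}I(S_{ij};V_i).$$

Add $l$ times (13), rearrange, and apply (12):

$$\begin{aligned}
tE-lD+P_l(t)+(n-t)\tau_l(t)-n\eta\le{}&\sum_{i=1}^t\Big[\sum_{j<i}I(S_{ij};V_i)-(l-1)h_i\Big]\\
&+\sum_{i=t+1}^k\Big[\sum_{j\le t}I(S_{ij};V_i)-l\,h_i\Big].
\end{aligned}$$

Each $V_i$ is an admissible auxiliary variable in the definition of $\tau$ at node $i$. Thus the first sum is at most $P_{l-1}(t)$, and each bracket in the second sum is at most $\tau_l(t)$. Letting $\eta\to0$ proves (10).

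Alternatively, put $s=i-1$ for a bracket in the second sum. That bracket is at most

$$\tau_l(s)-\sum_{j=t+1}^{s}I(S_{ij};V_i)\le\tau_l(s)-(s-t)\pi_s,$$

since $V_i$ contains $W_1,\dots,W_s$. This proves (11). ∎

### C. Proof of Theorem 2

Put $\Delta=n\alpha-\mathcal M=D+r\alpha$ and

$$Q_l(t)=P_l(t)+lt\alpha-\binom t2\beta.$$

Then $Q_0(t)=Q_l(0)=0$. Since $\tau_l(t)=P_l(t+1)-P_l(t)$, inequality (10) can be rewritten as

$$Q_l(t+1)\le\Big(1-\frac1r\Big)Q_l(t)+\frac1r\big(Q_{l-1}(t)+l\Delta\big).$$

Let $\nu_t$ be binomial with $t$ trials and success probability $1/r$. It satisfies

$$\Pr\{\nu_{t+1}\ge u\}=\Big(1-\frac1r\Big)\Pr\{\nu_t\ge u\}+\frac1r\Pr\{\nu_t\ge u-1\}.$$

Induction on $t$ now gives

$$Q_l(t)\le\Delta\sum_{u=1}^l(l+1-u)\Pr\{\nu_t\ge u\}\qquad(l\ge0,\ 0\le t\le k).$$

In particular, $Q_{L-1}(k)\le(w_L-L)\Delta$.

On the other hand, (10) with $(l,t)=(L,k)$ and (7) give $P_{L-1}(k)\ge kE-LD$. Equivalently,

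$$Q_{L-1}(k)\ge Ln\alpha-L\Delta-\Big(kr+\binom k2\Big)\beta.$$

Since $kr+\binom k2=kd-\binom k2$, the two estimates yield $w_L\Delta\ge Ln\alpha-\big(kd-\binom k2\big)\beta$. This is (4). ∎

If $d=k$ and $L\le k$, the slack in (4) at mode $\mu$ is $\frac12\binom{k+1}{\mu+1}(\mu+1-L)(\mu-L)$. Taking $L=m+1$ proves Theorem 1 for $d=k$. **From now on $d>k$, so $r\ge2$.**

### D. Proof of Theorem 1 for $m=k-2$

Take $t=l+1$ in (10), for $1\le l\le k-1$. By (7), $P_l(l+1)=0$ and $P_{l-1}(l+1)=\tau_{l-1}(l)$. Hence

$$\tau_{l-1}(l)\ge(l+1)E-lD+r\,\tau_l(l+1).$$

Start from $\tau_0(1)=\beta$ and end with $\tau_{k-1}(k)\ge0$. This gives

$$\beta\ge\sum_{l=1}^{k-1}r^{l-1}\big((l+1)E-lD\big).\tag{14}$$

Iterating (6) shows that

$$B_\mu=\sum_{l=1}^{\mu}r^{l-1}\binom{k-1-l}{\mu-l}\qquad(1\le\mu\le k-1).$$

At mode $k-1$ we have $(E,D)=(1,1)$, and both sides of (14) equal $\sum_{l=1}^{k-1}r^{l-1}$. At mode $k-2$ we have $(E,D)=(k-1,k)$, and both sides equal $\sum_{l=1}^{k-1}r^{l-1}(k-1-l)$. So (14) is (2) for $m=k-2$. ∎

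### E. A weighted inequality, and the proof for $m=1$

*Lemma 3:* Let $1\le l\le k-2$. There are positive weights $\theta_l,\dots,\theta_{k-1}$ and a constant $\Lambda$, depending only on $(k,d,l)$, such that every symmetric code satisfies

$$\sum_{t=l}^{k-1}\theta_tP_{l-1}(t)\ge\Lambda E-(2l+1)D.\tag{15}$$

Moreover, for $\mu\in\{l,l+1\}$,

$$\sum_{t=l}^{k-1}\theta_tR_{l,\mu}(t)=\Lambda E_\mu-(2l+1)D_\mu,\tag{16}$$

where

$$R_{l,l}(t)=\binom t{l+1},\qquad R_{l,l+1}(t)=(n-t)\binom t{l+1}+3\binom t{l+2}.$$

*Proof:* We combine (11) with two more families of inequalities. Lemma 1 with constant $U$ gives

$$e_{j-1}+\sum_{s=j}^{k-1}\pi_s\ge E\qquad(1\le j\le k).\tag{17}$$

Taking $U=(W_1,\dots,W_s)$ in the definition of $\tau_l(s)$ at node $s+1$ gives

$$\tau_l(s)+l\,e_s\ge s\,\pi_s\qquad(1\le s\le k-1).\tag{18}$$

*Choice of multipliers.* Set $y_s=0$ for $s<l$, $y_l=1$, and $v_s=0$ for $s\le l$. For $l\le s\le k-2$, define

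$$(s+1)v_{s+1}=(s-l)v_s+y_s,\qquad(n-s-3)y_{s+1}=(n-s-1)y_s-v_{s+1}.\tag{19}$$

Here $n-s-3\ge r-1\ge1$. The first relation also holds, trivially, for $0\le s<l$.

Suppose that $y_s>0$ and $0\le v_s\le y_s/(l+1)$, as is true at $s=l$. Then the first relation gives $0<v_{s+1}\le y_s/(l+1)$, and the second gives

$$(n-s-3)(y_{s+1}-y_s)=2y_s-v_{s+1}>0.$$

By induction, $y_s$ is strictly increasing for $s\ge l$, and $0\le v_s\le y_s/(l+1)$.

Rescale both sequences so that $y_{k-1}=1$, and put $\theta_t=y_t-y_{t-1}$. Move all terms of (11), (17) and (18) to their left sides, and add these inequalities with the following positive multipliers:

- $\theta_t$ for (11), with $l\le t\le k-1$;
- $1+l\,v_{j-1}$ for (17);
- $1-v_s$ for (18).

*Cancellation.* The terms $\tau_l(s)$ with $s\le l$ vanish by (7). For $l<s\le k-1$, the coefficient of $\tau_l(s)$ is

$$(1-v_s)-(1-y_s)-(n-s)\theta_s+y_s=(n-s)y_{s-1}-(n-s-2)y_s-v_s.$$

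This is zero by the second relation in (19). The coefficient of $\pi_s$ is

$$\sum_{j=1}^s(1+l\,v_{j-1})-s(1-v_s)-\sum_{t<s}(s-t)\theta_t=s\,v_s+\sum_{i=0}^{s-1}(l\,v_i-y_i).$$

This is zero, as we see by summing the first relation in (19).

For $s\ge1$ the coefficient of $e_s$ is $(1+l\,v_s)+l(1-v_s)=l+1$. Since $e_0=0$, these terms add up to $(l+1)D$. The inequalities (11) contribute a further $lD$. What remains is (15), with

$$\Lambda=\sum_{t=l}^{k-1}t\,\theta_t+\sum_{j=1}^k(1+l\,v_{j-1}).$$

*The identities (16).* Fix $\mu\in\{l,l+1\}$, and substitute the numbers

$$E=E_\mu,\quad D=D_\mu,\quad e_s=\binom s\mu,\quad\pi_s=\binom{s-1}{\mu-1},\quad\tau_l(s)=(\mu-l)\binom s\mu.$$

They satisfy $e_0=0$, $\sum_se_s=D$, and $\tau_l(s)=0$ for $s\le l$. They also satisfy (17) and (18) with equality. Furthermore,

$$\sum_{s=t}^{k-1}(s-t)\pi_s=\mu\Big[D-\binom t{\mu+1}\Big]-t\Big[E-\binom{t-1}\mu\Big]=\mu D-tE+\binom t{\mu+1}.$$

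The right side of (11) therefore equals

$$\binom t{\mu+1}+(\mu-l)\Big[(n-t)\binom t\mu+2\binom t{\mu+1}\Big]=R_{l,\mu}(t).$$

If we replace $P_{l-1}(t)$ by $R_{l,\mu}(t)$, every inequality in the combination becomes an equality. The same cancellation then gives (16). ∎

*Proof of Theorem 1 for $m=1$:* Take $l=1$. Since $P_0(t)=\binom t2\beta$, inequality (15) reads

$$\beta\sum_t\theta_t\binom t2\ge\Lambda E-3D.$$

This is a linear upper bound on $\mathcal M$. We have $R_{1,1}(t)=\binom t2B_1$ and $R_{1,2}(t)=(n-2)\binom t2=\binom t2B_2$. By (16), the bound is an equality at modes 1 and 2. ∎

### F. Proof of Theorem 1 for $m=2$

Fix $r\ge2$. We use induction on $k$, for all file distributions at once.

For $k=3$, inequality (17) with $j=k$ gives $E\le e_{k-1}\le D$. The bound $E\le D$ is an equality at modes 2 and 3, so it is (2).

Now let $k\ge4$, and suppose that a symmetric code has

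$$\varepsilon:=\mathcal M-a_2\alpha-b_2\beta>0.$$

By (F2), there are real numbers $\lambda_2,\lambda_3$, possibly negative, with $(\alpha,\beta)=\sum_\mu\lambda_\mu(A_\mu,B_\mu)$. Here and below $\mu$ ranges over $\{2,3\}$. Then

$$\mathcal M=\sum_\mu\lambda_\mu F_\mu+\varepsilon,\qquad E=\sum_\mu\lambda_\mu E_\mu,\qquad D=\sum_\mu\lambda_\mu D_\mu-\varepsilon.$$

Lemma 3 with $l=2$ gives

$$\sum_{t=2}^{k-1}\theta_t\Big[P_1(t)-\sum_\mu\lambda_\mu R_{2,\mu}(t)\Big]\ge5\varepsilon>0.\tag{20}$$

We will show that every bracket in (20) is at most zero.

*Step 1: Conditioning gives smaller codes.* Let $1\le t\le k-3$ and $K=k-t$. Let

$$T=(S_{ij}:\ j\le t,\ j<i\le n).$$

By successive repairs, $T$ determines $W_1,\dots,W_t$. Condition on a value of $T$, so that these $t$ contents become constants. Any $K$ of the other nodes then determine $X$, and each of them is repaired by the remaining $d-t$. So they form an $(n-t,K,d-t)$ exact-repair code for the posterior law of $X$. This code has the same $r$, and $3\le K<k$.

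Let $a^{(t)},b^{(t)}>0$ be the coefficients of segment 2 for these parameters. Apply the induction hypothesis in its form with average entropies, and average over the values of $T$. For distinct $i,j>t$,

$$H(W_i\mid T)\le\alpha_t,\qquad H(S_{ij}\mid T)\le H(S_{ij}\mid S_{i[t]})=\alpha_t-\alpha_{t+1}.$$

It follows that

$$\mathcal M-H(T)=H(X\mid T)\le a^{(t)}\alpha_t+b^{(t)}(\alpha_t-\alpha_{t+1}).\tag{21}$$

Grouping the messages in $T$ by sender gives

$$H(T)\le\sum_{s=0}^{t-1}(\alpha-\alpha_s)+(n-t)(\alpha-\alpha_t).\tag{22}$$

Define $x_t=n\alpha-\mathcal M-\sum_{s<t}\alpha_s$ for $0\le t\le k-1$. For a sequence $z$, put

$$\mathcal L_t(z)=z_t+(a^{(t)}-n+t)(z_t-z_{t+1})+b^{(t)}(z_t-2z_{t+1}+z_{t+2}).$$

Since $x_t-x_{t+1}=\alpha_t$, inequalities (21) and (22) give

$$\mathcal L_t(x)\ge0\qquad(1\le t\le k-3).\tag{23}$$

*Step 2: The cascade parameters solve the recurrence.* Let $u^\mu_t=\varphi(k+1-t,\mu+1)$ for $0\le t\le k-1$. These numbers are positive because $r\ge2$. With $K=k-t$, identity (6) gives

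$$\begin{gathered}
u^\mu_t-u^\mu_{t+1}=\varphi(K,\mu),\qquad u^\mu_t-2u^\mu_{t+1}+u^\mu_{t+2}=\varphi(K-1,\mu-1),\\
(n-t)\varphi(K,\mu)-u^\mu_t=K\varphi(K,\mu)-\binom K{\mu+1}.
\end{gathered}\tag{24}$$

The three right sides are the storage, bandwidth and file size of mode $\mu$ for the parameters $(K,d-t)$. Hence $\mathcal L_t(u^\mu)=0$ for $1\le t\le k-3$. Define

$$z_t=x_t-\sum_\mu\lambda_\mu u^\mu_t+\varepsilon.$$

We have $\alpha_0=\alpha$ and $\alpha_1=\alpha-\beta$, so (24) at $t=0$ shows that $z_0=z_1=z_2=0$. The operator $\mathcal L_t$ maps the constant sequence $1$ to $1$. So (23) gives $\mathcal L_t(z)\ge\varepsilon>0$ for $1\le t\le k-3$.

*Step 3: The sequence $z$ is nonnegative.* This is a discrete Sturm comparison. Write $u$ for the sequence $u^\mu$ with $\mu=2$, and $\tilde u$ for the one with $\mu=3$. For a sequence $f$, let

$$\omega_t(f)=u_tf_{t+1}-u_{t+1}f_t.$$

Let $g_t$ be the coefficient of $f_t$ in $\mathcal L_t(f)$. Expanding $u_{t+1}\mathcal L_t(f)-f_{t+1}\mathcal L_t(u)$ and using $\mathcal L_t(u)=0$, we find

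$$u_{t+1}\mathcal L_t(f)=b^{(t)}\omega_{t+1}(f)-g_t\,\omega_t(f)\qquad(1\le t\le k-3).\tag{25}$$

We first show that $g_t\ge0$. By (24), for $1\le t\le k-2$,

$$\omega_t(\tilde u)=\varphi(K,2)\binom K4-\varphi(K,3)\binom K3.$$

This is zero when $K=2$. When $K\ge3$ it equals $A_3F_2-A_2F_3$, evaluated for the parameters $(K,d-t)$, and is negative by (F2). Taking $f=\tilde u$ in (25) therefore gives

$$g_t=b^{(t)}\,\omega_{t+1}(\tilde u)/\omega_t(\tilde u)\ge0\qquad(1\le t\le k-3).$$

Now take $f=z$. We have $\omega_1(z)=0$, and (25) gives $b^{(t)}\omega_{t+1}(z)\ge g_t\,\omega_t(z)$. So $\omega_t(z)\ge0$ for $1\le t\le k-2$. Thus $z_t/u_t$ is nondecreasing from $z_1/u_1=0$, and

$$z_t\ge0\qquad(0\le t\le k-1).$$

*Step 4: The contradiction.* Let $2\le t\le k-1$. By (8), $z_0=0$ and $z_t\ge0$,

$$P_1(t)\le\binom t2\beta-t\alpha+x_0-x_t\le\sum_\mu\lambda_\mu\Big[\binom t2B_\mu-tA_\mu+u^\mu_0-u^\mu_t\Big].\tag{26}$$

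Newton's difference formula and (6) give

$$u^\mu_t=\sum_{i=0}^t(-1)^i\binom ti\varphi(k+1-i,\mu+1-i).$$

The terms $i=0,1,2$ are $u_0^\mu$, $-tA_\mu$ and $\binom t2B_\mu$, and the terms with $i\ge5$ vanish. So the bracket in (26) equals

$$\binom t3\varphi(k-2,\mu-2)-\binom t4\varphi(k-3,\mu-3).$$

For $\mu=2$ this is $\binom t3=R_{2,2}(t)$. For $\mu=3$ it is

$$(n-3)\binom t3-\binom t4=(n-t)\binom t3+3\binom t4=R_{2,3}(t).$$

Every bracket in (20) is therefore at most zero, a contradiction. This completes the induction and the proof of Theorem 1. ∎

## References

[1] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010. arXiv:0803.0632.

[2] K. V. Rashmi, N. B. Shah, and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

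[3] N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, "Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[4] C. Tian, "Characterizing the rate region of the (4,3,3) exact-repair regenerating codes," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 5, 2014.

[5] C. Tian, B. Sasidharan, V. Aggarwal, V. A. Vaishampayan, and P. V. Kumar, "Layered exact-repair regenerating codes via embedded error correction and block designs," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015.

[6] M. Elyasi and S. Mohajer, "Determinant coding: A novel framework for exact-repair regenerating codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[7] M. Elyasi and S. Mohajer, "Cascade codes for distributed storage systems," arXiv:1901.00911.

[8] I. Duursma, X. Li, and H.-P. Wang, "Multilinear algebra for distributed storage," arXiv:2006.08911.

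[9] I. M. Duursma, "Outer bounds for exact repair codes," arXiv:1406.4852.

[10] I. M. Duursma, "Shortened regenerating codes," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019. arXiv:1505.00178.

[11] S. Mohajer and R. Tandon, "New bounds on the (n,k,d) storage systems with exact repair," in *Proc. IEEE ISIT*, 2015.

[12] B. Sasidharan, N. Prakash, M. N. Krishnan, M. Vajha, K. Senthoor, and P. V. Kumar, "Outer bounds on the storage-repair bandwidth tradeoff of exact-repair regenerating codes," arXiv:1606.04467.

[13] C. Tian, "Exact storage–repair-bandwidth tradeoff for (n,k,d=k) exact-repair regenerating codes," arXiv:2611.40189.

[14] S. Mohajer, "Information-theoretic optimality of cascade codes for k=4," arXiv:2612.31956.

[15] C. Tian, "Exact storage–repair-bandwidth tradeoff for linear exact-repair regenerating codes," arXiv:2612.41270.

[16] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, no. 9, 1974.

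[17] S. Beigi and A. Gohari, "On the duality of additivity and tensorization," in *Proc. IEEE ISIT*, 2015.
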